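# A sharp computational threshold for community detection in multi-layer networks with unknown connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intermediate fusion methods estimate the communities shared by the layers of a network together with an unknown connectivity matrix for each layer. Their global optimizers have good statistical properties. We ask how much of this an efficient algorithm can retain in the multi-layer stochastic blockmodel with a fixed number $M$ of layers and a growing number of communities. Suppose that every community contrast carries total signal about $\sigma$, scaled so that the Kesten–Stigum threshold is $\sigma=1$. The communities can be detected for every $\sigma>1$, and in polynomial time if the connectivity matrices are known. If they are unknown and $M\ge3$, the threshold for efficient methods moves to $\sigma=\sqrt{M+2}/2$. Above this value a regularized matrix factorization succeeds in polynomial time. Below it there are models on which all low-degree polynomial estimators fail. For large $M$ these include models on which the global optimizer of orthogonal linked matrix factorization clusters almost all nodes correctly. The result follows from a general formula for the threshold in terms of the joint moments of the connectivity matrices.

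## 1. Introduction

A multi-layer network records several kinds of relation among the same entities. The layers often share one community structure but express it differently: two communities may attract each other in one layer, repel each other in a second, and be indistinguishable in a third. The analyst rarely knows these patterns, so they have to be learned together with the communities.

Linked matrix factorization (Tang, Lu and Dhillon, 2009) does this by fitting a shared node factor and one small matrix per layer. Paul and Chen (2020) studied its orthogonal version (OLMF) under the multi-layer stochastic blockmodel (MLSBM). They proved that the global optimizer is consistent, allowing the number of communities $k$ to grow. They also pointed out that no feasible algorithm was known to reach this optimizer, and left that problem open.

Later work took two directions. The first allows unknown connectivity and determines rates. Lei and Lin (2023) analyzed a bias-adjusted spectral method. Lei, Zhang and Zhu (2024) showed, for two communities and $M\to\infty$, that low-degree tests need about $\sqrt M$ times more signal than exhaustive search, up to logarithmic factors. Agterberg (2026) obtained optimal rates for common subspace estimation by optimizing the OLMF objective from a suitable initialization.

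The second direction finds exact thresholds when each layer is described by a few known scalars (Ma and Nandy, 2023; Gong, Huang and Li, 2026; Yang, Sen and Lu, 2026). There the answer is a version of the Kesten–Stigum (KS) threshold. Li (2026) gave evidence that it remains the computational barrier with $n^{o(1)}$ communities and layers.

For a single layer with a fixed number of communities, the KS threshold is reached by a spectral method that does not use the parameters (Bordenave, Lelarge and Massoulié, 2018). One might expect the same for any fixed number of layers. In this article we show that, for low-degree estimators, this fails already with three layers and polylogarithmically many communities, and we find the correct threshold.

Let $S_1,\dots,S_M$ be the standardized connectivity matrices. For a word $w\in[M]^L$ write $S_w=S_{w_1}\cdots S_{w_L}$, and let $\tau$ be the normalized trace. Two growth rates govern the problem:

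$$\sum_{|w|=L}\tau(S_wS_w^T)\approx\kappa^L,\qquad \sum_{|w|=L}\tau(S_w)^2\approx\alpha^L .$$

If $\kappa>1$, the communities can be detected when $S$ is known, or by exhaustive search when it is not. If $\alpha>1$, they can be detected in polynomial time without knowing $S$. If $\alpha<1$, low-degree estimators fail for a large class of random connectivity matrices. When $\sum_mS_m^2\approx\sigma I$, the resulting worst-case thresholds are

$$\sigma=1\quad\text{(known connectivity)},\qquad \sigma=\tfrac12\sqrt{M+2}\quad\text{(unknown connectivity)}.$$

Our lower bounds are theorems about polynomial estimators in the framework of Schramm and Wein (2022). As usual, they are evidence of hardness for all polynomial-time algorithms rather than a proof of it. Sharp bounds in this framework for known connectivity are due to Sohn and Wein (2025) and Chin, Mossel, Sohn and Wein (2025). The new difficulty is that a random connectivity matrix couples all parts of the graph.

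Our algorithm is a matrix-weighted relative of the Bethe Hessian (Saade, Krzakala and Zdeborová, 2014), with a correction term suggested by the formula of Lehner (1999). The difference between $\kappa$ and $\alpha$ has a well-known counterpart in the theory of amenability and tensor norms (Kesten, 1959; Junge and Pisier, 1995). The constant $\sqrt{M+2}/2$ comes from a norm computed by Banica, Collins and Zinn-Justin (2009) for the free orthogonal quantum group.

Section 2 presents the methods. Section 3 sets up the model and the notions of success. Section 4 states the results and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Methods and algorithms

Let $A^{(1)},\dots,A^{(M)}$ be the adjacency matrices of undirected simple graphs on $n$ common nodes. Let $p_m$ be the mean edge probability of layer $m$, which we treat as known, and let $d_m=np_m(1-p_m)$. The standardized layers are

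$$Y_m=d_m^{-1/2}\{A^{(m)}-p_m(\mathbf 1\mathbf 1^T-I)\}.$$

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\tau$ for the trace divided by the dimension. The constants $c,C>0$ do not depend on $n$ or $k$ and may change from line to line.

### 2.1. Orthogonal linked matrix factorization

Centering removes one dimension, so we use OLMF with $k-1$ columns:

$$\hat P_{\rm OLMF}=\operatorname*{arg\,max}_{P^TP=I_{k-1}}F(P),\qquad F(P)=\sum_m\|P^TY_mP\|_F^2. \tag{2.1}$$

The rows of $\hat P_{\rm OLMF}$ are then clustered by $k$-means.

### 2.2. Regularized linked matrix factorization

Choose a rank $r$, possibly much smaller than $k$. Over $P\in\mathbb R^{n\times r}$ with $\|P\|_F=1$ and symmetric $r\times r$ matrices $\Lambda_m$, maximize

$$\sum_m\big\{\operatorname{tr}(\Lambda_mP^TY_mP)-\|P\Lambda_m\|_F^2\big\}-1 .$$

For fixed $\Lambda=(\Lambda_1,\dots,\Lambda_M)$, this is the quadratic form in $\operatorname{vec}P$ of

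$$H_\Lambda=\sum_m(\Lambda_m\otimes Y_m-\Lambda_m^2\otimes I)-I. \tag{2.2}$$

Let $R$ be the norm bound in (3.2) below and let $\eta\in(0,1]$. Let $\mathcal N$ be the grid of tuples $\Lambda$ whose entries are multiples of $\eta/r$ and whose norms are at most $R+1$. The algorithm RLMF$(r,\eta)$ maximizes $\lambda_{\max}(H_\Lambda)$ over $\mathcal N$ and returns the leading unit eigenvector, reshaped as $\hat P\in\mathbb R^{n\times r}$.

For fixed $\eta$ the running time is $\exp\{O(r^2\log 2r)\}\operatorname{poly}(n)$. It is polynomial when $r$ is fixed, however large $k$ is.

## 3. Models and weak recovery

### 3.1. The blockmodel

The labels $z_1,\dots,z_n$ are independent and uniform on $[k]$. Given the labels, the edges are independent with $\mathbb P(A^{(m)}_{ij}=1)=B^{(m)}_{z_iz_j}$. Every row of $B^{(m)}$ has average $p_m$, so that expected degrees do not reveal the labels.

Fix $\phi_1,\dots,\phi_k\in\mathbb R^{k-1}$ with $\phi_a^T\phi_b=k\,\mathbb 1\{a=b\}-1$. Then $\sum_a\phi_a=0$ and $k^{-1}\sum_a\phi_a\phi_a^T=I$. Every such model can be written as

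$$B^{(m)}_{ab}=p_m+\sqrt{p_m(1-p_m)/n}\;\phi_a^TS_m\phi_b \tag{3.1}$$

with symmetric $(k-1)\times(k-1)$ matrices $S_m$. Throughout, $n\to\infty$, the numbers $M$ and $R$ are fixed, and

$$\max_m\|S_m\|\le R,\qquad k\to\infty,\qquad d:=\min_md_m\ge(k\log n)^9. \tag{3.2}$$

Polylogarithmic $k$ and polylogarithmic degrees are allowed. Since $d\le n$, we have $k\le n^{1/9}$.

### 3.2. Two measures of signal

Define

$$a_L(S)=\sum_{|w|=L}\tau(S_w)^2,\qquad b_L(S)=\sum_{|w|=L}\tau(S_wS_w^T).$$

The number $b_1=\sum_m\tau(S_m^2)$ is the total signal per community contrast. It plays the role of the squared-signal measure of Paul and Chen.

**Lemma 1.** *We have $a_L\le b_L$ and $a_{2L}\ge M^{-L}b_L^2$. If every $\tau(S_w)$ converges as $n\to\infty$, then*

$$\alpha=\lim_{L}\lim_n a_{2L}^{1/2L},\qquad \kappa=\lim_L\lim_n b_{2L}^{1/2L}$$

*exist and satisfy $\alpha\le\kappa\le\sqrt M\,\alpha$.*

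The usual KS parameter is $\|\sum_mS_m\otimes S_m\|$, and $\kappa$ is the part of it that is visible to the normalized trace. If $\sum_mS_m^2=\sigma I$, both equal $\sigma$.

### 3.3. Characterizing recovery

Let $U\in\mathbb R^{n\times(k-1)}$ have rows $n^{-1/2}\phi_{z_i}^T$. Its columns span the community contrasts and are asymptotically orthonormal. An estimator $\hat P$ with $n$ rows and $\|\hat P\|_F=1$ achieves *weak recovery* if $\|U^T\hat P\|_F^2\ge c$ with probability tending to one. For an estimator that ignores the data, this quantity has mean $(k-1)/n$.

For lower bounds we draw $S$ from a prior, independently of the labels. Put $x=k\,\mathbb 1\{z_1=z_2\}-1$ and

$$\operatorname{Corr}_D=\sup_{\deg f\le D}\frac{\mathbb E[x f(A)]}{\sqrt{\mathbb E f(A)^2}},$$

where $f$ ranges over polynomials in the entries of all layers. By symmetry and Cauchy–Schwarz, a matrix $Q$ with zero diagonal and entries of degree at most $D$ satisfies

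$$\mathbb E\langle Q,UU^T\rangle\le \operatorname{Corr}_D\,(\mathbb E\|Q\|_F^2)^{1/2}. \tag{3.3}$$

Under weak recovery, the off-diagonal part of $\hat P\hat P^T$ has Frobenius norm at most one, and its inner product with $UU^T$ is bounded away from zero. So $\operatorname{Corr}_D\to0$ means that polynomials of degree $D$ cannot match weak recovery.

## 4. Threshold results

### 4.1. Recovery by regularized linked matrix factorization

The first result holds for arbitrary connectivity matrices.

**Theorem 1.** *Fix $L\ge1$ and $\delta>0$. There are $r,\eta,c,C$, depending only on $M,R,L,\delta$, such that the following hold.*

*(i) RLMF$(r,\eta)$ achieves weak recovery uniformly over all $S$ with $a_L(S)\ge1+\delta$. If this inequality holds with prior probability tending to one, then $\operatorname{Corr}_D\ge c$ for $D\ge C\log n$ and large $n$.*

*(ii) RLMF$(k-1,\eta)$ achieves weak recovery uniformly over all $S$ with $b_L(S)\ge1+\delta$. If $S$ is known, the grid can be replaced by a bounded number of tuples $tS$ with $t\in[0,1]$, and the running time is then polynomial.*

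In particular, (i) applies whenever $\alpha>1$, and (ii) applies whenever $\kappa>1$.

### 4.2. A matching lower bound

Fix real polynomials $f_1,\dots,f_M$ in $N$ noncommuting variables, each unchanged when its monomials are reversed. Let $G=(G_1,\dots,G_N)$ be independent GOE matrices of dimension $k-1$ with off-diagonal variance $1/(k-1)$.

A *polynomial ensemble* is the law of $S_m=f_m(G)$ conditioned on an event $\mathcal E$ such that $\mathbb P(\mathcal E^c)\le Ce^{-ck}$ and $\max_m\|S_m\|\le R$ on $\mathcal E$. For example, $\mathcal E=\{\max_i\|G_i\|\le3\}$ is allowed for a suitable $R$. By asymptotic freeness each $\tau(S_w)$ converges in probability to a constant, so $\alpha$ and $\kappa$ are well defined.

**Theorem 2.** *For a polynomial ensemble with $\alpha<1$ there is $c_0>0$ such that, for large $n$ and all $D\le k^{c_0}$,*

$$\operatorname{Corr}_D^2\le Ck^5/n\le n^{-2/5}.$$

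Once $k$ exceeds a sufficiently large power of $\log n$, this covers degrees far beyond the $O(\log n)$ of Theorem 1. In that range the low-degree threshold of every polynomial ensemble is exactly $\alpha=1$.

*The four parameter MLSBM.* Here $S_m=\theta_mI$, with $\theta_m>0$ in homophilic layers and $\theta_m<0$ in heterophilic layers. Thus $\alpha=\kappa=\sum_m\theta_m^2$. More generally, if the $S_m$ commute, then $\alpha$ and $\kappa$ both equal the largest squared norm of a point in the support of the limiting joint eigenvalue distribution. The gap is therefore invisible in the model most often used to interpret bounds.

*Independent Gaussian connectivity.* Let $S_m=\theta G_m$. Then $\kappa\ge M\theta^2$, whereas $\alpha\le(2\sqrt M+2)\theta^2$, as shown after (A.1). The two thresholds differ for every $M\ge8$.

### 4.3. The threshold for balanced models

Let $\mathcal B(\sigma,\epsilon)$ be the set of tuples with

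$$\max_m\|S_m\|\le2\sqrt\sigma,\qquad \tau\Big\{\Big(\sigma^{-1}\sum_mS_m^2-I\Big)^2\Big\}\le\epsilon^2 .$$

In such a model every community contrast carries total signal about $\sigma$, divided among the layers in an arbitrary way. The class contains the four parameter MLSBM with $\sum_m\theta_m^2=\sigma$, and also models whose layers carry complementary information.

**Theorem 3.** *Let $M\ge3$ and $\sigma_M=\sqrt{M+2}/2$.*

*(i) If $\sigma>1$, then for some $\epsilon>0$ weak recovery is possible uniformly over $\mathcal B(\sigma,\epsilon)$. It takes polynomial time if $S$ is known, and time $\exp\{O(k^2\log k)\}\operatorname{poly}(n)$ otherwise.*

*(ii) If $\sigma>\sigma_M$, then for some $\epsilon>0$ a polynomial-time algorithm that does not use $S$ achieves weak recovery uniformly over $\mathcal B(\sigma,\epsilon)$. Moreover, $\operatorname{Corr}_{C\log n}\ge c$ for every prior on this class and large $n$.*

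*(iii) If $\sigma<\sigma_M$, then for every $\epsilon>0$ there are a prior on $\mathcal B(\sigma,\epsilon)$ and $c_0>0$ such that $\operatorname{Corr}_D\le n^{-1/5}$ for all $D\le k^{c_0}$ and large $n$.*

With constant polynomials $f_m$, Theorem 2 shows that low-degree estimators can fail for $\sigma<1$ even when $S$ is known. Hence the worst-case cost of not knowing the connectivity is exactly the factor $\sigma_M$.

### 4.4. The global optimizer of OLMF

**Theorem 4.** *Uniformly over $\mathcal B(\sigma,\epsilon)$, with probability tending to one,*

$$\frac{\|\sin\Theta(\hat P_{\rm OLMF},U)\|_F^2}{k-1}\le \frac4{\sqrt\sigma}+2\epsilon+o(1),$$

*and $k$-means on the rows of $\hat P_{\rm OLMF}$ has mis-clustering rate at most $C(\sigma^{-1/2}+\epsilon)$ for a universal constant $C$.*

Take $M$ to be a large constant, $\sigma=\sqrt M/2$ and $\epsilon=M^{-1/4}$. Under the prior of Theorem 3(iii), the global optimizer of OLMF mis-clusters a fraction $O(M^{-1/4})$ of the nodes. On the same data, no polynomial of degree $k^{c_0}$ matches even weak recovery. In the low-degree sense, this gives a negative answer to the computational question of Paul and Chen, with a fixed number of layers and data drawn from the MLSBM.

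## 5. Conclusions and discussions

With few communities, the connectivity matrices can be learned without any loss of signal: the search in Theorem 3(i) is polynomial when $k^2\log k=O(\log n)$. With many communities, the threshold for low-degree methods is set by $\alpha$ rather than $\kappa$. It is attained by a linked factorization of constant rank, whose global optimum can be approximated to any fixed accuracy.

Some questions remain. The exponents in (3.2) are not optimized, and the proofs do not cover bounded degrees. The lower bound reaches degree $k^{c_0}$, while the cost of exhaustive search suggests that the barrier extends to about $k^2$. Finally, if one assumes only $b_1\ge\sigma$, without balance, then Lemma 1 and Theorems 1 and 3 place the worst-case threshold between $\sqrt{M+2}/2$ and $\sqrt M$. We do not know its exact value.

## Appendix: Proofs

### Results used from the literature

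The full Fock space has an orthonormal basis $e_w$ indexed by words, with $\Omega=e_\emptyset$. Put $l_me_w=e_{mw}$, so that $l_m^*l_j=\delta_{mj}$. The operators $s_m=l_m+l_m^*$ are free semicircular variables. The functional $\tau=\langle\Omega,\cdot\,\Omega\rangle$ is a faithful trace on $\mathcal A=C^*(s)$, and $\tau(s_w)$ counts the noncrossing pairings of the positions of $w$ that pair only equal letters.

All tensor products of $C^*$-algebras are minimal. If a state $\varphi$ is faithful, so is the map $\varphi\otimes\mathrm{id}$. For a polynomial ensemble, the limit of $a_L$ is the $L$th moment of $\sum_mf_m(s)\otimes f_m(s)$ under $\tau\otimes\tau$. Hence

$$\alpha=\Big\|\sum_mf_m(s)\otimes f_m(s)\Big\|. \tag{A.1}$$

The bound for the Gaussian example in Section 4.2 follows from $\|\sum_ml_m\otimes l_m\|=\sqrt M$ and $\|\sum_ml_m\otimes l_m^*\|\le1$.

We use the following five facts.

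**Fact A** (Brailovskaya and van Handel, 2024, building on Bandeira, Boedihardjo and van Handel, 2023). Let $X=X_0+\sum_iZ_i$ be a symmetric matrix of dimension $n'$, with $X_0$ deterministic and the $Z_i$ independent, symmetric, centered and of norm at most $b$. Let $\varsigma^2=\|\sum_i\mathbb EZ_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-2n'e^{-t}$,

$$\lambda_{\max}(X)\le\lambda_{\max}\Big(I+X_0+\sum_i\mathbb EZ_i^2\Big)+C\big\{(v\varsigma)^{1/2}(\log n')^{3/4}+vt^{1/2}+b^{1/3}\varsigma^{2/3}t^{2/3}+bt\big\}.$$

The cited inequality has $\lambda_{\max}(X_{\rm free})$ as its first term. There $X_{\rm free}=X_0+T+T^*$ with $T^*T=\sum_i\mathbb EZ_i^2\otimes1$, and we have used $T+T^*\preceq I+T^*T$.

**Fact B** (Chen, Garza-Vargas and van Handel, 2024, Theorem 1.1). Fix $N$, a degree and $\epsilon>0$. Let $f$ be a polynomial of that degree with matrix coefficients of dimension at most $k$. Then $\|f(G)\|\le(1+\epsilon)\|f(s)\|$ with probability at least $1-Ce^{-ck}$, where $c$ and $C$ do not depend on the coefficients.

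**Fact C** (Pisier, 2003, Chapter 17). The algebra $\mathcal A$ is exact, being a subalgebra of the nuclear Cuntz–Toeplitz algebra. Hence, given $y_1,\dots,y_M\in\mathcal A$ and $\epsilon>0$, there are matrices $y'_m$ such that for all matrices $T_m$ of any dimension,

$$\Big\|\sum T_m\otimes y_m\Big\|\le\Big\|\sum T_m\otimes y'_m\Big\|\le(1+\epsilon)\Big\|\sum T_m\otimes y_m\Big\|.$$

**Fact D** (the tree formula; Brydges and Kennedy, 1987; Abdesselam and Rivasseau, 1995). Let $F_1,\dots,F_j$ be polynomials in a centered Gaussian vector $G$. Their joint cumulant is

$$\operatorname{cum}(F_1,\dots,F_j)=\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}\mathbb E\Big[\prod_{ab\in \mathcal T}(\nabla_a\cdot\nabla_b)\prod_aF_a(G^{(a)})\Big]dt .$$

The sum is over trees on $[j]$. The $G^{(a)}$ are jointly Gaussian copies of $G$, and the correlation between two copies is the minimum of $t$ along the path joining them. The operator $\nabla_a\cdot\nabla_b$ contracts the gradients in $G^{(a)}$ and $G^{(b)}$ with the covariance of $G$.

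**Fact E** (the free orthogonal quantum group). For a noncrossing pairing $\pi$ of $[L]$, let $\chi_\pi\in\mathbb R^{[M]^L}$ be the indicator of the words that are constant on each pair. Let $\Pi_L$ be the orthogonal projection onto the span of the $\chi_\pi$. For $M\ge3$ there is a unital $C^*$-algebra $\mathcal O$, with a faithful trace $\mathfrak h$ and self-adjoint generators $u_{mj}$ ($m,j\in[M]$), such that:

1. $\sum_mu_{mi}u_{mj}=\delta_{ij}$ and $\mathfrak h(u_{w_1v_1}\cdots u_{w_Lv_L})=\Pi_L(w,v)$ (Banica and Collins, 2007).
2. $\|u_{11}\|=2/\sqrt{M+2}$ (Banica, Collins and Zinn-Justin, 2009).
3. $\mathcal O$ is exact: $(\mathcal O\otimes\mathcal C)/(\mathcal O\otimes\mathcal J)=\mathcal O\otimes(\mathcal C/\mathcal J)$ for every $C^*$-algebra $\mathcal C$ and closed ideal $\mathcal J$ (Vaes and Vergnioux, 2007).

### Proof of Lemma 1

Let $K=\sum_mS_m\otimes S_m$, which acts on matrices by $X\mapsto\sum_mS_mXS_m$. Then $a_L=\tau(K^L)$ and $b_L=\langle I,K^LI\rangle/(k-1)$. Both are moment sequences of probability measures on $[-MR^2,MR^2]$, so the limits exist.

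Cauchy–Schwarz gives $\tau(S_w)^2\le\tau(S_wS_w^T)$, and so $a_L\le b_L$. Keeping only the palindromes gives $a_{2L}\ge\sum_{|w|=L}\tau(S_wS_w^T)^2\ge M^{-L}b_L^2$. The bounds on $\alpha$ and $\kappa$ follow. ∎

### Proof of Theorem 1

Let $W_m=Y_m-\mathbb E[Y_m\mid z,S]$. Then $Y_m=US_mU^T+W_m$ up to a diagonal matrix of norm at most $Rk/n$. Given $(z,S)$, the entries of the $W_m$ above the diagonal are independent, centered and bounded by $d^{-1/2}$. Their variances are $\{1+O(k/\sqrt d)\}/n$. All estimates below are uniform in $S$.

**Lemma 2.** *(a) There is an event $\mathcal G$ of probability at least $1-\exp\{-(k\log n)^{2.1}/2\}$ on which $\|U\|^2\le2$, $\|W_m\|\le3$, and*

$$\sum_m(\Lambda_m\otimes W_m-\Lambda_m^2\otimes I)\preceq(1+o(1))I \tag{A.2}$$

*for all symmetric tuples $\Lambda$ of dimension at most $k$ and norm at most $R+2$.*

*(b) For every fixed noncommutative polynomial $f$, $\|U^Tf(W)U-\tau(f(s))I\|\to0$ in probability.*

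*Proof.* (a) By Chernoff's bound, all communities have size at most $2n/k$, except with probability $ke^{-n/3k}$. In that case $\|U\|^2\le2$.

Fix $\Lambda$ and apply Fact A to the left side of (A.2), with $t=(k\log n)^{2.1}$. We have $\mathbb EW_m^2=I+o(1)$, $\varsigma\le C$, $v^2\le Ck/n$ and $b\le Cd^{-1/2}$. By (3.2) every error term is $o(1)$, which proves (A.2) for this $\Lambda$. Taking one scalar $\Lambda_m=\pm1$ and the others zero gives $\|W_m\|\le3$.

Now take a union bound over a $(1/\log n)$-net, in spectral norm, of the tuples of dimension $k$. The net has size $\exp\{O(k^2\log\log n)\}$. Since $\|W_m\|\le3$, the bound extends from the net to all tuples. Smaller dimensions follow by padding with zeros.

(b) First, $\mathbb E\|U^TU-I\|_F^2\le k^2/n\to0$. Condition on $z$, and let $y,y'$ be columns of $U$. Their entries are at most $\sqrt{k/n}$ in absolute value. Expand $y^TW_wy'$ as a sum over walks, regarding edges in different layers as different.

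A walk contributes to the mean only if it uses each of its edges at least twice. The walks of a given shape, with $e$ distinct edges and $e'\le e+1$ vertices, contribute $O(kn^{e'-e-1}d^{-(|w|-2e)/2})$ in total. This is $O(k/\sqrt d)$ unless the walk traverses every edge of a tree exactly twice. Such walks are closed, and their shapes correspond to the pairings counted by $\tau(s_w)$. The mean is therefore $\tau(s_w)y^Ty'+O(k^2/\sqrt d)$.

In the variance, the two walks must share an edge, so their union is connected. The same count gives $O(k^2/n)$. Thus $\|U^TW_wU-\tau(s_w)U^TU\|_F=O_P(k^3/\sqrt d+k^2/\sqrt n)=o_P(1)$. ∎

On $\mathcal G$, every $\Lambda\in\mathcal N$ and every unit vector $\psi=\operatorname{vec}P$ satisfy

$$\psi^TH_\Lambda\psi\le MR(R+1)\|U^TP\|_F^2+o(1). \tag{A.3}$$

Also $\|H_\Lambda\|\le C$, and $H_\Lambda$ is Lipschitz in $\Lambda$. For weak recovery it is therefore enough to find one tuple with $\|\Lambda_m\|\le R$ and $\lambda_{\max}(H_\Lambda)\ge c$, and then to take $\eta$ small.

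For a unit vector $\xi\in\mathbb R^r\otimes\mathbb R^{k-1}$ and $J\ge1$, define

$$\Delta(\Lambda,\xi,J)=\xi^T\Big(\sum_m\Lambda_m\otimes S_m\Big)\xi-1-\sum_{|w|=J}\|(\Lambda_w\otimes I)\xi\|^2 .$$

**Lemma 3.** *Let $\Lambda$ and $\xi$ depend only on $S$, with $\|\Lambda_m\|\le R$, and let $J$ be fixed. If $\Delta(\Lambda,\xi,J)\ge\Delta_0$ for a constant $\Delta_0>0$, then $\lambda_{\max}(H_\Lambda)\ge\Delta_0/C_J-o_P(1)$, where $C_J=\sum_{j<J}(MR^2)^j$.*

*Proof.* By induction on $|w|$ there is a real polynomial $\Psi_w$ with $\Psi_w(s)\Omega=e_w$. Consider the test vector

$$\psi=\sum_{|w|<J}\big(\Lambda_w\otimes\Psi_w(W)U\big)\xi .$$

Its counterpart in Fock space is $\psi_0=\sum_{j<J}T^j(\xi\otimes\Omega)$, where $T=\sum_m\Lambda_m\otimes I\otimes l_m$. Note that $T^*T=\sum_m\Lambda_m^2\otimes I\otimes1$.

Apply Lemma 2(b) to $\Psi_v^*\Psi_w$ and $\Psi_v^*s_m\Psi_w$. This gives $\|\psi\|^2\le C_J+o_P(1)$ and $(I\otimes U^T)\psi=\xi+o_P(1)$, and also

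$$\psi^TH_\Lambda\psi=\xi^T\Big(\sum_m\Lambda_m\otimes S_m\Big)\xi+\langle\psi_0,(T+T^*-T^*T-I)\psi_0\rangle+o_P(1).$$

The second term is $-\|(I-T)\psi_0\|^2=-1-\|T^J(\xi\otimes\Omega)\|^2$. Hence $\psi^TH_\Lambda\psi=\Delta(\Lambda,\xi,J)+o_P(1)$. ∎

*Part (i), weak recovery.* Give matrices the inner product $\tau(X^TX')$, and let $\mathcal V=\operatorname{span}\{S_w:|w|\le L\}$. Its dimension is at most $r:=\sum_{j\le L}M^j$. Let $V_m$ be the compression to $\mathcal V$ of left multiplication by $S_m$. Then $V_m$ is symmetric, $\|V_m\|\le R$, and $\langle I,V_wI\rangle=\tau(S_w)$ for $|w|\le L$. Therefore

$$\lambda:=\Big\|\sum_mV_m\otimes V_m\Big\|\ge a_L^{1/L}\ge(1+\delta)^{1/L}.$$

The $j$th power of $\sum_mV_m\otimes V_m$ has trace $\sum_{|w|=j}(\operatorname{tr}V_w)^2\ge0$ for every $j$, so $\lambda$ is its largest eigenvalue. This matrix is a compression of $\sum_mV_m\otimes S_m\otimes I$. Hence $\sum_mV_m\otimes S_m$ has a unit eigenvector $\xi$ with eigenvalue at least $\lambda$.

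Take $\Lambda=\lambda^{-3/4}V$, padded with zeros to dimension $r$. Since $\sum_{|w|=J}\|V_w\|_F^2\le r\lambda^J$,

$$\Delta(\Lambda,\xi,J)\ge\lambda^{1/4}-1-r\lambda^{-J/2}.$$

For a large constant $J$ this is bounded away from zero, and Lemma 3 applies.

*Part (i), the polynomial estimator.* We have shown that, for a constant $\mu>0$, some $\Lambda\in\mathcal N$ has $\lambda_{\max}(H_\Lambda)\ge\mu$ with probability tending to one. Choose a polynomial $g$ of degree $O(\log n)$ with $0\le g\le1$ on $[-C,C]$, $g\le n^{-2}$ on $[-C,\mu/2]$, and $g\ge1/2$ on $[\mu,C]$. A binomial tail probability with success probability $(y+C)/2C$, viewed as a function of $y$, has these properties.

Let $Q$ be the sum over $\Lambda\in\mathcal N$ of the partial traces of $g(H_\Lambda)$ over $\mathbb R^r$, and let $Q_0$ be its off-diagonal part. On $\mathcal G$ we have $0\preceq Q\preceq CI$. Applying (A.3) to the eigenvectors of the $H_\Lambda$ gives, on $\mathcal G$,

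$$\langle Q_0,UU^T\rangle\ge c\operatorname{tr}Q-o(1),\qquad\|Q_0\|_F^2\le C\operatorname{tr}Q.$$

Moreover $\mathbb E[\mathbb 1_{\mathcal G}\operatorname{tr}Q]\ge1/4$. We always have $\|Q\|_F\le\exp(C\log^2n)$, so $\mathcal G^c$ contributes $o(1)$ to the expectations in (3.3). That inequality now gives $\operatorname{Corr}_D\ge c$.

*Part (ii).* We claim that there are $J_0$ and $\Delta_0>0$ with the following property. Every tuple of any dimension with $\|S_m\|\le R$ and $b_L\ge1+\delta$ admits $t\in[0,1]$, $\xi$ and $J\le J_0$ with $\Delta(tS,\xi,J)\ge\Delta_0$. Both assertions of (ii) then follow from Lemma 3.

Suppose the claim is false, and for each $i$ take a tuple violating it with $J_0=i$ and $\Delta_0=1/i$. Along a subsequence, the measures with moments $b_j$ converge to a measure $\nu$. The moments of $\nu$ are nonnegative, so the largest point $\kappa_0$ of its support also has the largest absolute value. Thus $\kappa_0^L\ge1+\delta$.

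Choose a polynomial $g$ with $\int g^2d\nu=1$ and $\int yg(y)^2d\nu(y)\ge\kappa_0^{0.9}$. Put $X=g(K)I$, $\xi=X/\|X\|_F$ and $t=\kappa_0^{-3/4}$. The map $K$ increases spectral norms by a factor of at most $MR^2$, so $\|X\|\le C_g$. Since $\|S_wX\|_F\le C_g\|S_w\|_F$, for each fixed $J$,

$$\liminf_i\Delta(tS,\xi,J)\ge\kappa_0^{0.15}-1-C_g^2\kappa_0^{-J/2}.$$

The right side is positive for large $J$, a contradiction. ∎

### Proof of Theorem 2

Fix $\theta\in(\alpha,1)$. We may assume $2\le D\le k^{c_0}$, with $c_0$ small.

We bound $\operatorname{Corr}_D^2$ by a sum of squared cumulants. Squaring an expectation introduces an independent copy $\tilde G$ of $G$, and summing over the layer of an edge then produces the matrix

$$\tilde K=\sum_mf_m(G)\otimes f_m(\tilde G).$$

This is how $\alpha$ takes the place of the KS parameter. In the next two lemmas $G$ is not conditioned on $\mathcal E$.

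**Lemma 4.** *For large $k$ and $1\le p\le\sqrt k$, $(\mathbb E\|\tilde K\|^p)^{1/p}\le\theta$.*

*Proof.* Let $y'_m$ be given by Fact C for $y_m=f_m(s)$. Apply Fact B to $\tilde G$ conditionally on $G$, then Fact C, then Fact B to $G$, and finally Fact C and (A.1). Outside an event of probability $Ce^{-ck}$,

$$\|\tilde K\|\le(1+\epsilon)\Big\|\sum f_m(G)\otimes y'_m\Big\|\le(1+\epsilon)^2\Big\|\sum f_m(s)\otimes y'_m\Big\|\le(1+\epsilon)^3\alpha .$$

The standard bound $\mathbb E\|G_i\|^j\le C^j$ for $j\le k$ gives $(\mathbb E\|\tilde K\|^{2p})^{1/2p}\le C$. So the exceptional event adds at most $C(Ce^{-ck})^{1/2p}=o(1)$ to the $L^p$ norm. Take $\epsilon$ small. ∎

**Lemma 5.** *Let $w^1,\dots,w^j$ be nonempty words of prescribed lengths, with total length $\ell\le D$. For each $a$, let $F_a$ be either $\operatorname{tr}S_{w^a}$ or a bilinear form $y_a^TS_{w^a}y'_a$ with fixed unit vectors. If at least one $F_a$ is a bilinear form, then*

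$$\Big\{\sum_{w^1,\dots,w^j}\operatorname{cum}(F_1,\dots,F_j)^2\Big\}^{1/2}\le(D^C/k)^{j-1}\theta^{\ell/2}.$$

*Proof.* Use Fact D. Each operator $\nabla_a\cdot\nabla_b$ selects one occurrence of some $G_i$ in $F_a$ and one in $F_b$. It replaces the two entries $(G_i)_{\mu\nu}$ and $(G_i)_{\mu'\nu'}$ by $(\delta_{\mu\mu'}\delta_{\nu\nu'}+\delta_{\mu\nu'}\delta_{\nu\mu'})/(k-1)$.

Call a position in one of the words *touched* if its factor $f_m(G)$ is differentiated. At most $2(j-1)$ positions are touched. Split the cumulant into terms by fixing the following data:

- the tree, and the position on which each derivative falls;
- the letter $m$ and a monomial of $f_m$ at each touched position;
- the differentiated occurrences, and one of the two delta terms for each tree edge.

A term is set to zero on words that disagree with the fixed letters. The number of terms, weighted by the absolute values of the monomial coefficients, is at most $D^{C(j-1)}$. By Minkowski's inequality it is enough to bound one term at a fixed $t\in[0,1]^{\mathcal T}$.

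Regard each $F_a$ as a line of contracted matrix indices, closed for a trace and open for a bilinear form. Perform the contractions one at a time. Because $\mathcal T$ is a tree, each contraction acts on lines from two different components of the forest used so far. It turns two closed lines into one closed line, a closed and an open line into one open line, and two open lines into two open lines.

By induction, a component that contains no bilinear form carries one closed line, and any other component carries only open lines. So only open lines remain at the end, and the term equals

$$(k-1)^{-(j-1)}\,\mathbb E\prod_{\text{lines}}y^TZ_1Z_2\cdots y' .$$

Here $y,y'$ are among the given unit vectors. Each $Z$ is either a factor $f_m(G^{(a)})$ from an untouched position or one of at most $C(j-1)$ leftover factors $G^{(a)}_i$. All these matrices are symmetric, so the direction of a line does not matter. Each untouched position appears exactly once, at a place that does not depend on the untouched letters.

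Write the square of the expectation using an independent copy $(\tilde G^{(a)})$ of the whole Gaussian family, and sum over the untouched letters. Each line becomes a bilinear form between $y\otimes y$ and $y'\otimes y'$. In it, an untouched position contributes $\sum_mf_m(G^{(a)})\otimes f_m(\tilde G^{(a)})$, which has the law of $\tilde K$. A leftover factor contributes $G_i^{(a)}\otimes\tilde G_i^{(a)}$.

Bound each bilinear form by the product of the norms. There are at most $CD\le\sqrt k$ factors, and at least $\ell-2(j-1)$ of them come from untouched positions. By Hölder's inequality and Lemma 4, the sum of the squared expectations is at most $C^{j-1}\theta^{\ell}$. Taking square roots and summing over the terms proves the lemma. ∎

*Step 1: the cumulant bound.* We use the bound of Schramm and Wein (2022), and include a short proof that allows different densities in different layers.

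For a possible edge $e=(i,j,m)$ put $\omega_e=\phi_{z_i}^TS_m\phi_{z_j}$ and $X_e=B^{(m)}_{z_iz_j}$. Then $X_e\in[p_m^-,p_m^+]$, where $p_m^\pm=p_m\pm Rk\sqrt{p_m(1-p_m)/n}$. Generate $A_e$ and an auxiliary variable $\zeta_e$ as follows, independently over $e$:

- with probability $p_m^-$, set $A_e=1$ and $\zeta_e=1/p_m^-$;
- with probability $1-p_m^+$, set $A_e=0$ and $\zeta_e=-1/(1-p_m^+)$;
- otherwise set $\zeta_e=0$ and draw $A_e$ with mean $(X_e-p_m^-)/(p_m^+-p_m^-)$.

The $\zeta_e$ are independent, centered and independent of $(z,S)$. They satisfy $\mathbb E[\zeta_eA_e\mid z,S]=1$ and $\mathbb E\zeta_e^2=(1+o(1))/\{p_m(1-p_m)\}$. Let

$$\Xi=\sum_{|E|\le D}\operatorname{cum}(x,(X_e)_{e\in E})\prod_{e\in E}\zeta_e .$$

For $|E'|\le D$, the moment–cumulant recursion gives

$$\mathbb E\Big[\Xi\prod_{e\in E'}A_e\Big]=\sum_{E\subseteq E'}\operatorname{cum}(x,(X_e)_{e\in E})\,\mathbb E\prod_{e\in E'\setminus E}X_e=\mathbb E\Big[x\prod_{e\in E'}A_e\Big].$$

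Hence $\mathbb E[xf]=\mathbb E[\Xi f]$ whenever $\deg f\le D$. Since $\mathbb Ex=0$ and higher cumulants are unchanged by shifts, Cauchy–Schwarz yields

$$\operatorname{Corr}_D^2\le\mathbb E\,\Xi^2\le\sum_{\ell=1}^D\Big(\frac{1+o(1)}n\Big)^{\ell}\sum_{H:\,|H|=\ell}\Gamma(H)^2. \tag{A.4}$$

Here $H$ ranges over loopless multigraphs on $[n]$ with $\ell$ edges. The quantity $\Gamma(H)^2$ is the sum of $\operatorname{cum}(x,(\omega_e)_{e\in H})^2$ over all assignments of layers to the edges of $H$.

*Step 2: reduction to strands and cycles.* Regard $x=\phi_{z_1}^T\phi_{z_2}$ as an extra edge. Since $\mathbb E\phi_{z_i}=0$, a product of edge variables has mean zero whenever some node has degree one in it. We may therefore assume that nodes 1 and 2 have positive degree in $H$, and that all other nodes of $H$ have degree at least two.

Call 1, 2 and the nodes of degree at least three *branch nodes*. The edges of $H$ split into $q$ *strands* and $\gamma$ *cycles*. A strand is a path, possibly closed, whose ends are branch nodes and whose interior nodes are not. A cycle contains no branch node.

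In the formula for a cumulant in terms of moments, a partition contributes only if it keeps together the two edges at every non-branch node. The coefficient of a partition depends only on its number of blocks. Averaging over the non-branch labels with $\mathbb E\phi_{z_i}\phi_{z_i}^T=I$, we obtain

$$\operatorname{cum}(x,(\omega_e)_{e\in H})=\operatorname{cum}(x,F_1,\dots,F_{q+\gamma}). \tag{A.5}$$

A strand from $i$ to $j$ with layer word $w$ gives $F=\phi_{z_i}^TS_w\phi_{z_j}$, and a cycle gives $F=\operatorname{tr}S_w$.

*Step 3: a bound for one multigraph.* We claim that

$$\Gamma(H)\le D^{C(q+\gamma)}k^{q+1-\gamma}\theta^{\ell/2}. \tag{A.6}$$

First suppose that $G$ is not conditioned on $\mathcal E$. Apply the law of total cumulance to (A.5), conditioning on $z$. The result is a sum, over partitions of the variables, of the cumulant in $z$ of the conditional cumulants of the blocks.

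Since $x$ is a function of $z$, it must form a block by itself. A block consisting only of cycles has a conditional cumulant that does not depend on $z$, which makes the outer cumulant vanish. So every other block contains a strand, and at most $q^{q+\gamma}$ partitions contribute.

The outer cumulant has order at most $q+1$. It is a linear combination, with total weight at most $(q+1)^{2(q+1)}$, of expectations of products whose factors are evaluated at independent copies of $z$. By Minkowski's inequality we may fix all the labels. The sum over layer assignments then factors over the blocks.

Now use $|x|\le k$ and $\|\phi_a\|^2\le k$, and apply Lemma 5 to each block. In every block $j-1$ is at least the number of cycles, and $D^C/k\le1$. This gives (A.6).

It remains to restore the conditioning on $\mathcal E$. A variable $F$ with word $w$ is bounded by $k(C+C\max_i\|G_i\|)^{C|w|}$. By Cauchy–Schwarz, conditioning changes each joint moment of the variables in (A.5) by at most $\exp(CD\log k-ck)$. It therefore changes $\Gamma(H)$ by at most the same amount, with a larger $C$. This is less than $k^{-D}\theta^{D/2}$, so (A.6) still holds.

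*Step 4: summation.* Suppose that $H$ has $\ell-t$ nodes other than 1 and 2, of which $b$ are branch nodes. Then $q=t+b$. Counting ends of strands gives $2q\ge3b+2$. Hence $t\ge1$, $b\le2t-2$ and $q\le3t-2$.

Up to relabeling, $H$ is determined by $b$, the ends of the strands, and the lengths of the strands and cycles. So there are at most $n^{\ell-t}D^{C(t+\gamma)}$ multigraphs with given $(\ell,t,\gamma)$. By (A.4) and (A.6),

$$\operatorname{Corr}_D^2\le k^{-2}\sum_{\ell\ge1}\{(1+o(1))\theta\}^\ell\sum_{t\ge1}\Big(\frac{D^Ck^6}n\Big)^t\sum_{\gamma\ge0}\Big(\frac{D^C}{k^2}\Big)^\gamma .$$

Choose $c_0$ so that $D^C\le k$. Since $k^9\le n$, the right side is at most $Ck^5/n\le n^{-2/5}$ for large $n$. ∎

### Proof of Theorem 3

Write $\rho=\|u_{11}\|=1/\sigma_M$, and let $\mathbf 1_L$ be the word $1\cdots1$ of length $L$.

*Part (i).* On $\mathcal B(\sigma,\epsilon)$ we have $b_1\ge\sigma(1-\epsilon)$. Apply Theorem 1(ii) with $L=1$.

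*Part (ii).* Since $\mathfrak h$ is faithful and $\sigma\rho>1$, there is an even $L$ with $\sigma^L\mathfrak h(u_{11}^L)>1$. Let $\mathbf t=(\tau(S_w))_{|w|=L}$.

Every noncrossing pairing $\pi$ contains a pair of adjacent positions. In $\langle\mathbf t,\chi_\pi\rangle$, summing over the letter of this pair produces the factor $\sum_mS_m^2$. Replacing this factor by $\sigma I$ changes the value by $O(\epsilon)$, with a constant depending on $L,M,\sigma$. Repeating this gives

$$\langle\mathbf t,\chi_\pi\rangle=\sigma^{L/2}+O(\epsilon)=\sigma^{L/2}\langle e_{\mathbf 1_L},\chi_\pi\rangle+O(\epsilon).$$

Hence $\Pi_L\mathbf t=\sigma^{L/2}\Pi_Le_{\mathbf 1_L}+O(\epsilon)$. By Fact E(1),

$$a_L=\|\mathbf t\|^2\ge\|\Pi_L\mathbf t\|^2=\sigma^L\mathfrak h(u_{11}^L)+O(\epsilon).$$

For small $\epsilon$, Theorem 1(i) applies.

*Part (iii).* We need to show that polynomial ensembles nearly attain the bound in part (ii). Let $\mathcal A_{\mathbb R}$ be the norm closure of the real polynomials in $s_1,\dots,s_M$.

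**Lemma 6.** *There are self-adjoint tuples $y^{(i)}$ in $\mathcal A_{\mathbb R}$ with $\sum_m(y_m^{(i)})^2\preceq1$ such that, as $i\to\infty$,*

$$\tau\Big(\sum_m(y_m^{(i)})^2\Big)\to1,\qquad\limsup_i\Big\|\sum_my_m^{(i)}\otimes y_m^{(i)}\Big\|\le\rho .$$

Assume the lemma and let $\sigma\rho<1$. Take $i$ large, and approximate $\sqrt\sigma\,y_m^{(i)}$ in norm by self-adjoint real polynomials $f_m(s)$. We can arrange that

$$\|f_m(s)\|<2\sqrt\sigma,\qquad\tau\Big\{\Big(\sigma^{-1}\sum_mf_m(s)^2-1\Big)^2\Big\}<\epsilon^2,$$

and, by (A.1), that $\alpha<1$.

Let $\mathcal E$ be the event that $(f_m(G))_m\in\mathcal B(\sigma,\epsilon)$. Then $\mathbb P(\mathcal E^c)\le Ce^{-ck}$. For the norms this is Fact B. For the normalized trace it follows from asymptotic freeness and Gaussian concentration on the set $\{\max_i\|G_i\|\le3\}$. Theorem 2 now gives (iii). ∎

*Proof of Lemma 6.* We rescale the semicircular variables so that their squares nearly sum to one, while keeping their invariance under the quantum group. We then cut away the small part where the sum is not close to one.

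*Step 1: invariance.* The moment vector $(\tau(s_w))_{|w|=L}=\sum_\pi\chi_\pi$ is fixed by $\Pi_L$. By Fact E(1), the elements $\sum_ju_{mj}\otimes s_j$ therefore have the same joint moments under $\mathfrak h\otimes\tau$ as the $s_m$ have under $\tau$. Both traces are faithful, so

$$\beta(s_m)=\sum_ju_{mj}\otimes s_j$$

extends to an injective $*$-homomorphism $\mathcal A\to\mathcal O\otimes\mathcal A$.

Call $X$ *invariant* if $\beta(X)=1\otimes X$. The invariant elements form a $C^*$-algebra. Because $\sum_mu_{mi}u_{mj}=\delta_{ij}$, this algebra is preserved by $\Phi(X)=\sum_ms_mXs_m$.

*Step 2: scaling.* For $0<\delta<1$, iterate $X\mapsto(\delta+\Phi(X))^{-1}$ starting from $X=1$, as in Helton, Rashid Far and Speicher (2007). All iterates lie between two positive constants depending on $\delta$, so they satisfy $\Phi(X)\preceq C_\delta$.

If two iterates satisfy $X\preceq(1+a)X'$ and $X'\preceq(1+a)X$, then their images satisfy the same inequalities with $a$ replaced by $aC_\delta/(\delta+C_\delta)$. The iterates therefore converge in norm to an invariant, positive, invertible $X\in\mathcal A_{\mathbb R}$ with $X^{-1}=\delta+\Phi(X)$.

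Put $x_m=X^{1/2}s_mX^{1/2}$. Then

$$\beta(x_m)=\sum_ju_{mj}\otimes x_j,\qquad Z:=1-\sum_mx_m^2=\delta X\succeq0 .$$

We show that $\tau(Z)\to0$ as $\delta\to0$. Define a measure $\nu$ by

$$\int g(a)g'(b)\,d\nu(a,b)=\sum_m\tau\{g(X)s_mg'(X)s_m\}.$$

It is a sum of joint spectral measures of left and right multiplication by $X$. Thus it is positive and symmetric, with mass $M$. Since $y\log y\ge-1/e$,

$$\tau\{(1-\delta X)\log X\}=\int ab\log a\,d\nu=\frac12\int ab\log(ab)\,d\nu\ge-\frac M{2e}.$$

Also $\|x_1\|\le1$. Multiplicativity of the Fuglede–Kadison determinant then gives $\tau(\log X)\le-\tau(\log|s_1|)=1/2$. Subtracting the two bounds, $\delta\,\tau(X\log X)\le M$. Splitting the spectrum of $X$ at $\delta^{-1/2}$ gives

$$\tau(Z)\le\sqrt\delta+\frac{2(M+1)}{\log(1/\delta)}\to0 .$$

*Step 3: cutting away the defect.* For each $i$ choose $\delta$ so that $\tau(Z)\le i^{-3}$. Put

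$$Z^+=\sum_{|w|<i}x_w^*Zx_w,\qquad g=(1+iZ^+)^{-1},\qquad y_m=gx_mg,$$

where $i$ is a positive integer and the dependence on $i$ is suppressed.

The elements $Z^+$ and $g$ are invariant. Since $\sum_{|w|=j}x_wx_w^*\preceq1$, we have $\tau(Z^+)\le i^{-2}$, and hence $\tau(1-g)\le1/i$. It follows that $\sum_my_m^2\preceq1$ and $\tau(\sum_my_m^2)\to1$. Moreover,

$$gx_w^*Zx_wg\preceq gZ^+g\preceq1/i\qquad(|w|<i). \tag{A.7}$$

Applying the injective map $\beta\otimes\mathrm{id}$ gives

$$\Big\|\sum_my_m\otimes y_m\Big\|=\|E_iT_iE_i\|,\qquad E_i=1\otimes g\otimes g,\quad T_i=\sum_{m,j}u_{mj}\otimes x_j\otimes x_m .$$

*Step 4: passing to the limit.* Pass to a subsequence along which these norms converge to their upper limit $\rho'$. Let $\mathcal C$ be the unital $C^*$-algebra of bounded sequences in $\mathcal A\otimes\mathcal A$ generated by $x'_m=(x_m^{(i)}\otimes1)_i$ and $x''_m=(1\otimes x_m^{(i)})_i$. Every $x'_j$ commutes with every $x''_m$. Put

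$$Z'=1-\sum_m(x'_m)^2,\qquad Z''=1-\sum_m(x''_m)^2,\qquad T=\sum_{m,j}u_{mj}\otimes x'_jx''_m .$$

Choose states $\varphi_i$ with $|\varphi_i(E_iT_iE_i)|=\|E_iT_iE_i\|$. For $a\in\mathcal O\otimes\mathcal C$, let $a_i$ be its image in the $i$th coordinate. The positive functionals $a\mapsto\varphi_i(E_ia_iE_i)$ have a weak$^*$ cluster point $\varphi$, with $\|\varphi\|\le1$ and $|\varphi(T)|=\rho'$.

By (A.7), $\varphi((x'_w)^*Z'x'_w)=0$ for every word $w$. So in the GNS representation of $\varphi$, with cyclic vector $\xi$, we have $Z'x'_w\xi=0$. Both $\mathcal O$ and the $x''_m$ commute with the $x'_j$, and therefore $Z'$ acts as zero on the whole space. The same holds for $Z''$.

Let $\mathcal J$ be the closed ideal of $\mathcal C$ generated by $Z'$ and $Z''$. Then $\varphi$ vanishes on $\mathcal O\otimes\mathcal J$. By Fact E(3), $\rho'$ is at most the norm of the image $\bar T$ of $T$ in $\mathcal O\otimes(\mathcal C/\mathcal J)$.

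In $\mathcal C/\mathcal J$ we have $\sum_v\chi_\pi(v)x'_v=1=\chi_\pi(\mathbf 1_L)$ for every noncrossing pairing $\pi$, and likewise for $x''$. The rows and columns of $\Pi_L$ are linear combinations of the $\chi_\pi$. Therefore, for every $L$,

$$(\mathfrak h\otimes\mathrm{id})(\bar T^L)=\sum_{w,v}\Pi_L(w,v)\,x'_vx''_w=\Pi_L(\mathbf 1_L,\mathbf 1_L)=\mathfrak h(u_{11}^L).$$

Since $\mathfrak h\otimes\mathrm{id}$ is faithful, the spectrum of the self-adjoint element $\bar T$ lies in that of $u_{11}$. Thus $\rho'\le\rho$. ∎

### Proof of Theorem 4

Let $P$ be feasible in (2.1). Apply (A.2) to $\operatorname{vec}P$ with $\Lambda_m=P^TW_mP/2$. This gives $\sum_m\|P^TW_mP\|_F^2\le(4+o(1))k$, uniformly in $P$.

Put $\bar U=U(U^TU)^{-1/2}$ and $Q=\bar U^TPP^T\bar U$, so that $0\preceq Q\preceq I$. Then

$$\sum_m\tau(QS_mQS_m)\le\tau\Big(Q\sum_mS_m^2\Big)\le\sigma\{\tau(Q)+\epsilon\}.$$

By the triangle inequality,

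$$\sqrt{F(P)/k}\le\sqrt{\sigma\{\tau(Q)+\epsilon\}}+2+o_P(1).$$

On the other hand, Lemma 2(b) gives $\|\bar U^TY_m\bar U-S_m\|=o_P(1)$, so $F(\bar U)/k\ge\sigma(1-\epsilon)-o_P(1)$. The optimizer satisfies $F(\hat P_{\rm OLMF})\ge F(\bar U)$. Hence, at the optimizer,

$$e:=\frac{\|\sin\Theta(\hat P_{\rm OLMF},U)\|_F^2}{k-1}=1-\tau(Q)\le\frac4{\sqrt\sigma}+2\epsilon+o_P(1).$$

For the second statement, choose an orthogonal matrix $O$ with $\|\hat P_{\rm OLMF}-\bar UO\|_F^2\le2ke$. The matrix $\bar UO$ has $k$ distinct rows, at squared distances $(2+o_P(1))k/n$ from each other. All communities have size $(1+o_P(1))n/k$. By optimality, the matrix of fitted $k$-means centers is within squared Frobenius distance $8ke$ of $\bar UO$.

Call a node *good* if the distance from its fitted center to its row of $\bar UO$ is less than half the minimum distance between distinct rows. All but $O(en)$ nodes are good, and good nodes from different communities have different centers. All but $O(ek)$ communities contain a good node. Since there are only $k$ centers, the good nodes share a single center in all but $O(ek)$ communities. The mis-clustering rate is therefore $O(e)$. ∎
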